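# Covering Cleaned Graphs by Triadic Cohorts: An Overlap Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for finding dense subgraphs begin by *cleaning* the input: they repeatedly delete any edge $uv$ that lies in fewer than $\varepsilon\max(d_u,d_v)$ triangles. Basu and Seshadhri model dense regions as *triadic cohorts*, which are triangle-rich expanders of diameter two, and show that cleaning preserves all of them. We ask whether everything that survives cleaning is made of cohorts, and how much these cohorts have to overlap.

We give a polynomial time algorithm that covers every surviving edge by $\mathrm{poly}(\varepsilon)$-cohorts. The overlap required has a sharp threshold: it is bounded independently of the graph if and only if $\varepsilon>1/2$. For $\varepsilon<1/2$ the worst-case overlap is $\Theta(\log\Delta)$, where $\Delta$ is the maximum degree. For $\varepsilon=1/2+\beta$ it grows as $\beta^{-\Theta(1)}$ when $\beta\to0$. Disjoint cohorts always suffice if and only if $\varepsilon\ge2/3$.

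## 1 Introduction

Large networks tend to be sparse overall and to have many small dense regions. A standard way to expose these regions is to discard the edges that lie in few triangles [2, 3, 11, 18]. Let $G_\varepsilon$ be what remains of a graph $G$ after repeatedly deleting any edge $uv$ that lies in fewer than $\varepsilon\max(d_u,d_v)$ remaining triangles.

Basu and Seshadhri [1] recently proposed *$\varepsilon$-triadic cohorts* as a model of the regions one hopes to find. They show that every such cohort lies in $G_\varepsilon$, and they compute dense sets that nearly contain every cohort satisfying an identifiability condition. This guarantee concerns whichever cohorts happen to exist. It leaves open whether a graph with a large $G_\varepsilon$ has even one.

The obvious candidates fail. In a complete tripartite graph, most edges of a closed neighborhood lie in only one triangle of that neighborhood. In the line graph of a complete bipartite graph, two-hop neighborhoods are far too large. One can prune a subgraph until it is triangle-rich and expanding, but pruning may increase the diameter and may remove the edge we wanted to cover.

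This paper asks: *is the cleaned graph a union of cohorts, and if so, how many of them must share a vertex?*

### 1.1 Our Contributions

The *overlap* of a family of subgraphs is the largest number of members that contain a common vertex.

- *A converse to cleaning:* For some $\delta=\mathrm{poly}(\varepsilon)$, every graph satisfies
$$\bigcup\{\varepsilon\text{-cohorts}\}\ \subseteq\ G_\varepsilon\ \subseteq\ \bigcup\{\delta\text{-cohorts}\}.$$
The first inclusion is from [1] and the second is new. So triangle counts alone determine which edges lie in cohorts, up to a polynomial change of parameter. A polynomial change is necessary.

- *Coverage versus overlap:* Our algorithm `CohortCover` covers all but a $\gamma$-fraction of the edges of $G_\varepsilon$ with overlap $O_\varepsilon(\log(1/\gamma))$. It covers all of them with overlap $O_\varepsilon(\log\Delta)$. Both bounds are optimal for every $\varepsilon<1/2$.

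- *The threshold:* Let $\delta$ be a sufficiently small constant depending only on $\varepsilon$. The worst-case overlap needed to cover all edges of $G_\varepsilon$ by $\delta$-cohorts is as follows.

| Cleaning parameter | Worst-case overlap |
|---|---|
| $\varepsilon<1/2$ | $\Theta_\varepsilon(\log\Delta)$ |
| $\varepsilon=1/2$ | $\Omega(\log\Delta/\log\log\Delta)$ and $O(\log\Delta)$ |
| $1/2<\varepsilon=1/2+\beta<2/3$ | bounded, at least $2$, and $\beta^{-\Theta(1)}$ as $\beta\to0$ |
| $\varepsilon\ge2/3$ | $1$ |

We do not close the $\log\log\Delta$ gap at $\varepsilon=1/2$, and we do not determine the best exponents. The exponent that we prove for $\delta$ is in the thousands, so the results are structural and the algorithm is not meant for practical use.

### 1.2 Related Work

Gupta, Roughgarden, and Seshadhri [11] show that a triangle-dense graph has disjoint dense clusters of radius two that hold a constant fraction of its triangles. Under a local density condition, the clusters also hold a constant fraction of its edges. Spectral and practical versions appear in [2, 3]. These results give partial coverage, and they guarantee neither diameter two nor expansion. The output sets of [1] may overlap, but they need not be cohorts and no overlap bound is given.

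The closest extremal results are by Fox and Sudakov [9]. They show that covering most edges of a dense $n$-vertex graph can take $\Theta(n)$ subgraphs of diameter two. With linear minimum degree, covering all edges takes $\Theta(\log n)$ subgraphs of diameter three or four in the worst case, and $O(1)$ of diameter five. We show that after cleaning, logarithmic and constant bounds hold already at diameter two, for triangle-rich expanders, and in graphs of any density. We borrow two of their ideas: certifying the diameter through a few seed vertices, and using Kneser graphs for lower bounds. Our lower bound for $\varepsilon<1/2$ is an adaptation of theirs.

The threshold resembles the chromatic threshold $1/3$ of triangle-free graphs, where the lower bound also comes from Kneser and Borsuk graphs [13]. Our sampling step for $\varepsilon>1/2$ is a standard margin bound from learning theory. Bourneuf, Charbit, and Thomassé [5] earlier used margins in a similar way for domination and coloring. The two thresholds differ in one notable respect. Above $1/3$, four colors always suffice [6], whereas the overlap diverges as $\varepsilon$ decreases to $1/2$. Proving this requires a new construction. It uses the topological argument of Bárány [4] and Greene [10], and polynomial designs as in Nisan and Wigderson [17].

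## 2 The problem setup

All graphs are finite and simple, and $d_v$ is always the degree of $v$ in the input graph $G$. The cleaned graph $G_\varepsilon$ is the largest subgraph, without isolated vertices, in which every edge $uv$ lies in at least $\varepsilon\max(d_u,d_v)$ triangles. We call $G$ *$\varepsilon$-clean* if $G_\varepsilon=G$.

**Definition 2.1** ([1]). A subgraph $H$ with at least one edge is a *$\delta$-triadic cohort*, or *$\delta$-cohort*, if:

1. $H$ has diameter at most $2$.
2. Each edge $uv$ of $H$ lies in at least $\delta\max(d_u,d_v,|V(H)|)$ triangles of $H$.
3. For each $S\subseteq V(H)$ with $|S|\le|V(H)|/2$, at least $\delta\sum_{v\in S}d_v$ edges of $H$ leave $S$.

The first theorem holds for every cleaning parameter. Taking $\gamma=0$ gives the converse to cleaning.

**Theorem 2.2.** For every $\varepsilon\in(0,1)$ there are $\delta\ge(\varepsilon/2)^{O(1)}$ and $L\le(2/\varepsilon)^{O(1)}$ with the following property. Given $G$ and $\gamma\in[0,1/2]$, the deterministic polynomial time algorithm `CohortCover` outputs $\delta$-cohorts contained in $G_\varepsilon$ such that:

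1. They cover at least a $(1-\gamma)$-fraction of the edges of $G_\varepsilon$.
2. Each vertex $v$ of $G_\varepsilon$ lies in at most $L\min(\log(1/\gamma),\log d_v)$ of them.

**Theorem 2.3.** Let $G$ be any graph.

1. If $\varepsilon=1/2+\beta$ with $\beta>0$, the edges of $G_\varepsilon$ can be covered by $(\beta/8)$-cohorts with overlap $O(\beta^{-3})$.
2. If $\varepsilon\ge2/3$, every connected component of $G_\varepsilon$ is a $(1/23)$-cohort.

**Theorem 2.4.** The following lower bounds hold.

1. For $\varepsilon<1/2$ and large $\Delta$, there is an $\varepsilon$-clean graph of maximum degree at most $\Delta$ in which, for every $\delta>0$, covering the vertices by $\delta$-cohorts requires overlap $\Omega_\varepsilon(\delta\log\Delta)$.
2. The same holds for $\varepsilon=1/2$, with the bound $\Omega(\delta\log\Delta/\log\log\Delta)$.
3. For small $\beta>0$, there is a $(1/2+\beta)$-clean graph in which covering the edges by any subgraphs of diameter at most two requires overlap $\Omega(\beta^{-1/22})$.
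4. For $\varepsilon<2/3$, there is an $\varepsilon$-clean graph whose edges cannot be covered by vertex-disjoint subgraphs of diameter at most two.

The last theorem, proved in Appendix A.2, shows that $\delta$ cannot be linear in $\varepsilon$.

**Theorem 2.5.** Let $q$ be prime and $\varepsilon=1/(3q)$. There is a nonempty $\varepsilon$-clean graph with no $18\varepsilon^2$-cohort.

### 2.1 Preliminaries

We write $N(v)$ for the neighborhood of $v$ in $G_\varepsilon$. Until §5, "neighbor" refers to $G_\varepsilon$ unless another graph is named. An edge $uv$ lies in at most $\min(d_u,d_v)$ triangles, so
$$\varepsilon d_v\le d_u\le d_v/\varepsilon\qquad\text{for every edge }uv\text{ of }G_\varepsilon.\tag{1}$$
The *$r$-core* of a graph is what remains after repeatedly deleting vertices of degree less than $r$.

The next lemma splits the covering problem into local problems. Its proof is in Appendix A.1.

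**Lemma 2.6.** In polynomial time one can find vertex sets $K$, called *cells*, each with a *scale* $D_K$, and assign every edge of $G_\varepsilon$ to a cell, so that:

- (a) $|K|\le D_K$. Vertices of $K$ have degree in $[\varepsilon D_K,D_K/\varepsilon]$, and their neighbors have degree in $[\varepsilon^2D_K,D_K/\varepsilon^2]$.
- (b) Each $w\in K$ has at least $\varepsilon^2D_K/4\ge\varepsilon^3d_w/4$ neighbors in $K$.
- (c) Each vertex lies in at most $4/\varepsilon^3$ cells.
- (d) If $uv$ is assigned to $K$, then $|K\cap N(u)\cap N(v)|\ge\varepsilon^7D_K/8$.

For a graph $J$, let $h(J)$ be the minimum of $e(S,\bar S)/|S|$ over $0<|S|\le|V(J)|/2$, where $e(S,\bar S)$ counts the edges leaving $S$. We use the algorithmic Cheeger inequality.

**Fact 2.7** (see [16]). If $J$ has maximum degree at most $n$, a spectral sweep finds in polynomial time a set $S$ with $0<|S|\le|V(J)|/2$ and $e(S,\bar S)/|S|\le3\sqrt{n\,h(J)}$.

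The following standard bound comes from applying Cauchy–Schwarz once in each coordinate, as in [7].

**Fact 2.8.** Let $\Phi\subseteq X\times Y\times Z$ have density at least $\rho$. Then at least a $\rho^8$-fraction of the tuples $(x,x',y,y',z,z')$ satisfy $\{x,x'\}\times\{y,y'\}\times\{z,z'\}\subseteq\Phi$.

## 3 The algorithm

We fix the parameters
$$\lambda=\frac{\varepsilon^{15}}{128},\quad\rho=2\lambda\Big(\frac{\varepsilon\lambda}{2}\Big)^5,\quad\tau=\frac{\rho^8}{2},\quad\eta=\frac{\tau}{36},\quad\kappa=\eta^2,\quad\delta=\frac{\kappa^3}{18}.$$

The *pattern* is the graph on $\{0,1,2,3,4\}$ formed by the triangles $012$ and $034$. A *bowtie* is a tuple $b=(b_0,\dots,b_4)$ of vertices, not necessarily distinct, such that $b_ib_j$ is an edge of $G_\varepsilon$ for every pattern edge $ij$. Two bowties $s,b$ are *linked* if $s_ib_j$ and $s_jb_i$ are edges of $G_\varepsilon$ for every pattern edge $ij$. For a set $\mathcal B$ of bowties, $\Gamma(\mathcal B)$ is the graph formed by their edges.

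**Algorithm 1:** `CohortCover`$(G,\varepsilon,\gamma)$

1. Compute $G_\varepsilon$ and its cells. Run Steps 2 and 3 for each cell $K$.
2. Define the *region* $U=\{z:|N(z)\cap K|\ge\lambda D_K\}$, and let $n=\lceil D_K/(\varepsilon\lambda)\rceil$.
3. While more than a $\gamma$-fraction of the edges assigned to $K$ are uncovered, find the bowtie $s\in U^5$ for which `grow`$(U,n,s)$ covers the most uncovered ones, and output the subgraphs from that call.

**Algorithm 2:** `grow`$(U,n,s)$

1. Let $\mathcal B$ be the set of bowties in $U^5$ that are linked to the *seed* $s$.
2. Apply these rules until neither applies, using (b) only when (a) does not apply.
   - (a) If for a pattern edge $ij$ and vertices $x,y$ the number of $b\in\mathcal B$ with $(b_i,b_j)=(x,y)$ is positive and less than $\eta n^3$, delete those bowties.
   - (b) If Fact 2.7, run on a component of $\Gamma(\mathcal B)$, returns $S$ with $e(S,\bar S)<\kappa n|S|$, delete all bowties that use an edge of this cut.
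3. For each component $J$ of $\Gamma(\mathcal B)$, let $\mathcal B_J$ be its bowties and let $J_i=\{b_i:b\in\mathcal B_J\}$. Start from $H=J$, extend it as follows, and return it.
   - (a) For each pattern edge $ij$, in both orders, join $s_i$ to $s_j$ and to all of $J_j$.
   - (b) For each $j\in\{1,3\}$ and $u\in U\cap N(s_0)\cap N(s_j)$, form a bipartite graph $\Lambda_j(u)$ between copies of $J_0$ and $J_j$. Its edges are the pairs $(b_0,b_j)$ with $b\in\mathcal B_J$ and $b_0,b_j\in N(u)$. If its $\kappa n$-core is nonempty, join $u$ to $s_0$, to $s_j$, and to every vertex with a copy in the core.
   - (c) Add every edge of $G_\varepsilon$ whose endpoints have at least $\kappa n$ common neighbors in $H$.

The seed protects the diameter, in the spirit of dependent random choice [8]. Any two vertices of bowties linked to $s$ have a common neighbor in $s$, however many bowties we delete. So Step 2 can prune for triangles and expansion, and Step 3(a) then restores diameter two.

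Pruning removes few bowties in total, but it could remove all bowties through a particular edge $uv$. We therefore do not try to keep $uv$ in $\Gamma(\mathcal B)$. We say that $b$ *supports* $(u,v)$ if $b_0,b_1\in N(u)$ and $b_0,b_3\in N(v)$. There are too many supporting bowties for pruning to remove them all, and Steps 3(b) and 3(c) use the survivors to attach $u$, $v$, and $uv$.

### 3.1 The main analysis

Fix a cell $K$ with scale $D=D_K$, and let $U$ and $n$ be as in Algorithm 1.

**Claim 3.1.** The region $U$ has at most $n$ vertices. It contains $K$ and the endpoints of all edges assigned to $K$. Every $z\in U$ satisfies $d_z\le n\le2d_z/(\lambda\varepsilon^3)$. Every vertex lies in at most $4/(\lambda\varepsilon^5)$ regions.

*Proof.* The degrees in $K$ sum to at most $D^2/\varepsilon$, so $|U|\le D/(\varepsilon\lambda)$. The containments follow from Lemma 2.6(b) and (d). The degree bounds follow from (a) and $n\le2D/(\varepsilon\lambda)$. Finally, $z\in U$ implies $|N(z)\cap K|\ge\lambda\varepsilon^2d_z$, while (c) gives $\sum_K|N(z)\cap K|\le4d_z/\varepsilon^3$. ∎

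**Claim 3.2.** Step 2 of `grow` deletes at most $18\eta n^5$ bowties. Afterwards there are at most $1/\eta$ components, and each component $J$ has $h(J)\ge\kappa^2n/9$. Moreover:

(∗) For each $b\in\mathcal B$ and pattern triangle $ijk$, the bowties of $\mathcal B$ that agree with $b$ in positions $i,j$ take at least $\eta n$ values in position $k$.

*Proof.* At most $n^2$ bowties share three given coordinates, so (∗) holds whenever rule (a) does not apply. At such times $\Gamma(\mathcal B)$ has minimum degree at least $\eta n$, and hence at most $1/\eta$ components. At termination, Fact 2.7 gives $\kappa n\le3\sqrt{n\,h(J)}$.

Rule (a) is used at most once for each pattern edge and ordered pair of vertices. So it deletes at most $6\eta n^5$ bowties.

When rule (b) is used, the larger side has $|\bar S|\ge\eta n/2$. The cut therefore has fewer than $\eta^2n|S|\le2\eta|S||\bar S|$ edges. Each pair of vertices is separated by at most one such cut, so all the cuts together have at most $\eta n^2$ edges. An edge lies in at most $12n^3$ bowties, so rule (b) deletes at most $12\eta n^5$. ∎

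**Lemma 3.3.** Every $H$ returned by `grow` is a $\delta$-cohort contained in $G_\varepsilon[U]$.

*Proof.* Containment holds by construction. By Claim 3.1, $|V(H)|$ and all degrees $d_z$ with $z\in V(H)$ are at most $n$.

*Diameter.* Say that $z$ has *type* $i$ if it is adjacent in $H$ to $s_j$ for every pattern neighbor $j$ of $i$. The vertex $s_i$ and the vertices of $J_i$ have type $i$. A vertex attached in Step 3(b) has type $j+1$. So every vertex has a type. Any two pattern vertices, equal or not, have a common pattern neighbor. Hence any two vertices of $H$ have a common neighbor in the seed.

*Triangles.* We check that every edge lies in at least $\kappa n$ triangles of $H$. Below, $ijk$ is a pattern triangle.

- For an edge of $J$, this follows from (∗).
- The edge $s_is_j$ forms a triangle with every vertex of $J_k$, and $|J_k|\ge\eta n$.
- Consider $s_ix$ with $x\in J_j$. By (∗), $x$ has at least $\eta n$ neighbors in $J$ that belong to $J_k$. All of them are joined to $s_i$.
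- In Step 3(b), an edge from $u$ to a core vertex $x$ forms a triangle with each core neighbor of $x$. Each side of the core has at least $\kappa n$ vertices. The $J_j$ side gives triangles on $us_0$, and the $J_0$ side gives triangles on $us_j$.
- The edges of Step 3(c) qualify by definition.

*Expansion.* By the same list, every vertex of $H$ has at least $\kappa n$ neighbors in $H$ that belong to $V(J)$. Take a cut of $H$, and let $S$ be a side containing at most half of $V(J)$.

If $|S\cap V(J)|\le\kappa n/2$, every vertex of $S$ has at least $\kappa n/2$ edges across the cut. Otherwise, at least $h(J)\kappa n/2\ge\delta n^2$ edges of $J$ cross it. In both cases the cut has at least $\delta n|S|$ edges. This is at least $\delta$ times the degree sum of the smaller side. ∎

It remains to show that each edge is covered by many seeds. We first count its supporting bowties.

**Claim 3.4.** If $uv$ is assigned to $K$, then at least $\rho n^5$ bowties in $U^5$ support $(u,v)$.

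*Proof.* Let $T=K\cap N(u)\cap N(v)$, so $|T|\ge\varepsilon^7D/8$. A *$u$-wing* at $w\in T$ is a pair $(x,y)$ with $x\in N(w)\cap N(u)$ and $y\in N(w)\cap N(x)$. Each $w\in T$ has at least $(\varepsilon d_w)^2\ge\varepsilon^4D^2$ of these. Call a wing *bad* if $x\notin U$ or $y\notin U$. We count the triples $(w,x,y)$ that give bad wings.

*Case 1, $x\notin U$:* There are at most $D/\varepsilon^2$ choices of $x\in N(u)$, then at most $\lambda D$ choices of $w\in N(x)\cap K$, then at most $D/\varepsilon$ choices of $y\in N(w)$.

*Case 2, $y\notin U$:* There are at most $D/\varepsilon^2$ choices of $x$. Since $x$ has a neighbor in $K$, there are at most $D/\varepsilon^2$ choices of $y\in N(x)$. There are then at most $\lambda D$ choices of $w\in N(y)\cap K$.

The total is at most $2\lambda D^3/\varepsilon^4$. So at most $4\lambda D/\varepsilon^8=\varepsilon^7D/32$ vertices $w$ have more than $\varepsilon^4D^2/2$ bad $u$-wings. The same holds for $v$-wings.

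Thus at least $\varepsilon^7D/16$ vertices $w$ have at least $\varepsilon^4D^2/2$ wings of each kind inside $U$. Such a $w$, with one wing of each kind, is a supporting bowtie. This gives at least $\varepsilon^{15}D^5/64=2\lambda D^5\ge\rho n^5$ bowties. ∎

**Lemma 3.5.** If $uv$ is assigned to $K$, then `grow`$(U,n,s)$ covers $uv$ for at least $\tau n^5$ seeds $s$.

*Proof.* Let $\Phi$ be the set of bowties in $U^5$ that support $(u,v)$. Pad $U$ to size $n$ with dummy elements, and group the coordinates as $b_0$, $(b_1,b_3)$, and $(b_2,b_4)$. Every pattern edge joins two different groups. So if all eight mixtures of $s$ and $b$ lie in $\Phi$, then $s$ and $b$ are linked.

By Fact 2.8 and Claim 3.4, $\Phi^2$ has at least $2\tau n^{10}$ linked pairs. Hence at least $\tau n^5$ seeds $s\in\Phi$ are each linked to at least $\tau n^5=36\eta n^5$ members of $\Phi$. Fix such a seed.

By Claim 3.2, at least $18\eta n^5$ of these members survive Step 2, and some component $J$ holds at least $18\kappa n^5$ of them. Since $s$ supports $(u,v)$, Step 3(b) forms both $\Lambda_1(u)$ and $\Lambda_3(v)$. Passing to a $\kappa n$-core removes at most $2\kappa n^2$ edges from each, and an edge accounts for at most $n^3$ bowties.

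So at least $14\kappa n^5$ bowties have $(b_0,b_1)$ in the first core and $(b_0,b_3)$ in the second. They take at least $14\kappa n$ values of $b_0$, each of which is joined to both $u$ and $v$. Step 3(c) therefore adds $uv$. ∎

### 3.2 Wrapping up

*Proof of Theorem 2.2.* The outputs are $\delta$-cohorts by Lemma 3.3. There are at most $n^5$ seeds, so by Lemma 3.5 and averaging, each iteration for $K$ covers at least a $\tau$-fraction of its uncovered edges. At most $n^2$ edges are assigned to $K$. The loop thus ends, with the required coverage, within $1+\tau^{-1}\min(\ln(1/\gamma),2\ln n)$ iterations.

Each iteration outputs at most $1/\eta$ cohorts, all inside $U$. Claim 3.1 now gives the overlap bound. There are polynomially many cells, seeds, and bowties, and every pruning step deletes a bowtie, so the running time is polynomial. ∎

## 4 Bounded overlap above one half

Let $\varepsilon=1/2+\beta$. Two majorities of one set must intersect, so a single vertex can now serve as a seed. For a vertex $w$ of $G_\varepsilon$, define
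$$C_w=\{z:|N(z)\cap N(w)|\ge(1+\beta)d_w/2\}.$$

**Claim 4.1.** We have $N(w)\subseteq C_w$, and any two vertices of $C_w$ have at least $\beta d_w$ common neighbors in $N(w)$. The graph $G_\varepsilon[C_w]$ is a $(\beta/8)$-cohort.

*Proof.* The inclusion follows from cleaning, and the second statement follows from $|N(w)|\le d_w$. This gives diameter at most two.

By (1), degrees in $N(w)$ are at most $2d_w$ and degrees in $C_w$ are at most $4d_w$. Counting edges at $N(w)$ gives $|C_w|\le4d_w$. So the triangle condition holds with parameter $\beta/4$.

In any cut of $C_w$, one side contains at most $d_w/2$ vertices of $N(w)$. Each vertex on that side has at least $\beta d_w/2$ edges across. This gives expansion $\beta/8$. ∎

A union bound over edges would require $\log D_K$ random seeds per cell. We remove the logarithm using Rademacher complexity. For a class $\mathcal F$ of real functions and points $w_1,\dots,w_m$, let $\mathcal R(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\frac1m\sum_i\xi_if(w_i)$, where the $\xi_i$ are independent uniform signs.

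**Fact 4.2** ([19, Lemmas 26.2, 26.9, 26.10]).

1. For independent samples $w_i$ from one distribution, $\mathbf E\sup_f\big(\mathbf Ef-\frac1m\sum_if(w_i)\big)\le2\,\mathbf E\,\mathcal R(\mathcal F)$.
2. Composing with an $\ell$-Lipschitz function multiplies $\mathcal R$ by at most $\ell$.
3. Linear functionals of Euclidean norm at most $A$, on points of norm at most $B$, have $\mathcal R\le AB/\sqrt m$.

**Lemma 4.3.** Every cell $K$ has $O(\beta^{-2})$ vertices $w$ whose cohorts $G_\varepsilon[C_w]$ cover all edges assigned to $K$.

*Proof.* For an endpoint $u$ of an assigned edge and $w\in K$, let $f_u(w)=\langle\mathbf 1_{N(u)},\mathbf 1_{N(w)}/d_w\rangle$. By Lemma 2.6(a), the two vectors have norms at most $\sqrt{4D_K}$ and $\sqrt{2/D_K}$. So $\mathcal R(\{f_u\})\le3/\sqrt m$.

Let $\psi$ equal $1$ up to $(1+\beta)/2$, equal $0$ from $1/2+\beta$ on, and be linear in between. For each assigned edge put
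$$F_{uv}=\max\big(0,\,1-\psi(f_u)-\psi(f_v)\big).$$
The function $\psi$ is $(2/\beta)$-Lipschitz, and $\mathcal R$ is subadditive over sums of classes. Hence $\mathcal R(\{F_{uv}\})\le12/(\beta\sqrt m)$.

We have $F_{uv}=1$ on $K\cap N(u)\cap N(v)$, so Lemma 2.6 shows that its mean over $K$ is at least $2^{-10}$. Choose $m=O(\beta^{-2})$ with $24/(\beta\sqrt m)<2^{-10}$, and sample uniformly from $K$. By Fact 4.2(1), there is a sample on which no $F_{uv}$ vanishes identically. Finally, $F_{uv}(w)>0$ implies $u,v\in C_w$. ∎

*Proof of Theorem 2.3.* For part 1, apply Lemma 4.3 to every cell. Fix a vertex $z$ and let $Y=\{y:|N(y)\cap N(z)|\ge\beta d_z/4\}$. At most $2d_z^2$ two-step walks start at $z$, so $|Y|\le8d_z/\beta$.

Suppose $z\in C_w$ for some $w\in K$. Then $d_w\ge d_z/4$, and Claim 4.1 gives $N(w)\subseteq Y$. By Lemma 2.6(b), $|K\cap Y|\ge d_z/128$. Each vertex lies in at most $32$ cells, so there are only $O(1/\beta)$ such cells $K$. The overlap is therefore $O(\beta^{-3})$.

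For part 2, suppose that $a,b,c,e$ is a shortest path in $G_\varepsilon$, and let $M=\max(d_b,d_c)$. Then $|N(b)\cap N(c)|\ge2M/3$. The sets $N(b)\setminus N(a)$ and $N(c)\setminus N(e)$ each have size at most $M/3$, and the first contains $a\notin N(c)$. So some vertex of $N(b)\cap N(c)$ is adjacent to both $a$ and $e$, a contradiction. Thus every component has diameter at most two.

Consider a component with $n$ vertices whose largest degree $d_v$ is $D$. By (1), all its degrees are at least $4D/9$. Any two of its vertices have a common neighbor $w$, and hence at least $d_w/3\ge4D/27$ common neighbors. Counting two-step walks from one vertex gives $n\le27D/4$. Every edge lies in at least $8D/27\ge\max(D,n)/23$ triangles.

If $|S|\le n/2$, at least $(4D/27)|S|n/2$ two-step paths go from $S$ to its complement. Each uses a cut edge, and a cut edge lies on at most $n$ of them. So the cut has at least $2D|S|/27$ edges. ∎

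## 5 Lower bounds

Call an $n$-vertex graph *$k$-hard* if its minimum degree is at least $n/3$ and covering its vertices takes at least $k$ subgraphs of diameter at most two.

**Claim 5.1.** In a $k$-hard graph, covering the vertices by $\delta$-cohorts requires overlap at least $\delta k/3$. Covering the edges by subgraphs of diameter at most two requires overlap at least $\sqrt{k/3}$.

*Proof.* A $\delta$-cohort has at least $\delta n/3$ vertices, so the first statement follows by averaging. In an edge cover of overlap $L$, each vertex has at least $n/(3L)$ of its edges in a single member. Hence the members with at least $n/(3L)$ vertices cover all vertices. There are at most $3L^2$ such members. ∎

Both constructions below start from a *base graph* and a family of nonempty subsets of its vertices. For each subset $S$ we add an *outer vertex* with neighborhood exactly $S$. Outer vertices of disjoint sets are at distance at least three.

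### 5.1 Below the threshold

*Proof of Theorem 2.4(1) and (4).* Fix $\alpha$ with $\max(\varepsilon,1/3)<\alpha<1/2$, take $m$ large, and let $r=\lceil\alpha m\rceil$. The base graph is a clique divided into $m$ classes of size $2^m$. Add an outer vertex for every union of $r$ classes. There are $n\le(m+1)2^m$ vertices, and every edge lies in at least $r2^m-1\ge\max(\varepsilon,1/3)\,n$ triangles. So the graph is $\varepsilon$-clean and has minimum degree at least $n/3$.

Lovász [12] proved that covering the $r$-subsets of an $m$-set by pairwise intersecting families takes $m-2r+2$ families when $m\ge2r$. The graph is therefore $\Omega_\varepsilon(m)$-hard. Choose the largest $m$ with $(m+1)2^m\le\Delta$ and apply Claim 5.1. Since $\gamma\le1/n^2$ forces a complete cover, this also shows that the term $\log(1/\gamma)$ in Theorem 2.2 is necessary.

For part 4, replace each vertex of a $6$-cycle by an $m$-clique and join consecutive cliques completely. All degrees are $3m-1$ and every edge lies in at least $2m-2$ triangles, so the graph is $\varepsilon$-clean for large $m$. It is connected, so a vertex-disjoint cover of its edges has just one member. But its diameter is three. ∎

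### 5.2 At the threshold and just above it

For $\varepsilon\ge1/2$, every vertex of a set $S$ must have at least half of its neighbors in $S$. In a clique any two such sets intersect, so the previous construction fails. We build a base graph in which a set can contain less than half of the vertices and still hold a majority of each member's neighbors. There will be one such set for each point of a high-dimensional sphere, with disjoint sets at antipodal points.

**Lemma 5.2.** For every $k\ge2$ there is a $k$-hard graph on $k^{O(k)}$ vertices that is $(1/2+\Omega(k^{-11}))$-clean.

The graph encodes a system of signs. *Voters* come in groups, and a voter is supported by the group members that share its sign. At any point of the sphere only a few groups are split. In those groups, shared *relays* make up for the opposing members. Each relay is heavy enough to support itself, whichever sign it takes.

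**Variables.** Let $t=20k$ and $R=400k^2$, and choose a prime $q\in[20Rt,40Rt]$. A *group* is one of the $q^3$ polynomials $p$ over $\mathbb F_q$ of degree at most two. For $j\in\mathbb F_q^2$, write $j\in p$ if $j$ lies on the graph of $p$. Each group has $q$ points, and two groups share at most two. There are two kinds of variables $v$, with weights $\mu_v$:

- a voter $(p,r)$ of weight $1$, for each group $p$ and $r\in[R]$;
- a relay $(j,r,r')$ of weight $t$, for each $j\in\mathbb F_q^2$ and ordered pair $r\ne r'$ in $[R]$.

We define symmetric coefficients $a_{vv'}$ and $c_{vv'}$. Let $a_{vv'}=0$ for two distinct relays, and $a_{vv'}=9$ otherwise. Let $c_{vv'}=1$ if $v=v'$ or if both are voters of the same group. For $j\in p$, the coefficient $c$ of the relay $(j,r,r')$ is $1/(tq)$ with $(p,r)$ and $-1/(tq)$ with $(p,r')$. All other $c_{vv'}$ are zero.

**Signs.** For each point $x$ of the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$ we define signs $\sigma_v(x)\in\{-1,0,1\}$. We use a linear form $\ell_{p,r}$ for each voter, and a linear form $g_{j,\{r,r'\}}$ of norm less than $1$ for each point $j$ and unordered pair.

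Let $y_{p,r}(x)$ be $\ell_{p,r}(x)$ truncated to $[-1,1]$. The voter's sign is the sign of $\ell_{p,r}(x)$ if $|\ell_{p,r}(x)|>1$, and is $0$ otherwise. A group is *unanimous* at $x$ if all its voters have the same nonzero sign. The sign of the relay $(j,r,r')$ is the sign of
$$\phi_{j,r,r'}(x)=\sum_{p\ni j}\big(y_{p,r}(x)-y_{p,r'}(x)\big)+g_{j,\{r,r'\}}(x).$$
Note that $\sigma(-x)=-\sigma(x)$, and that the sets $\{\sigma_v=1\}$ and $\{\sigma_v=-1\}$ are open.

**Claim 5.3.** The forms can be chosen so that at every $x$, at most $k$ voters have sign zero, at most $k$ groups are not unanimous, and at most $2k$ relays have sign zero. The number $A$ of distinct vectors $\sigma(x)$ is $k^{O(k)}$.

*Proof.* Choose forms $\ell_p$, one per group, with any $k+1$ of them linearly independent. The $(k+1)$-st smallest of the values $|\ell_p(x)|$ is continuous and positive on $\mathbb S^k$, so it always exceeds some $2\theta>0$.

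Choose each $\ell_{p,r}$ within distance $\theta$ of $\ell_p$, again with any $k+1$ independent. The $(k+1)$-st smallest $|\ell_{p,r}(x)|$ always exceeds some $\theta'\in(0,\theta)$. Dividing all $\ell_{p,r}$ by $\theta'$ gives the first two properties.

Fix $k+1$ relays that use different forms $g_1,\dots,g_{k+1}$. The tuples $(x,g_1,\dots,g_{k+1})$ at which they all vanish form a semialgebraic set. Its fiber over each $x$ has dimension $k(k+1)$, so its dimension is at most $k+k(k+1)<(k+1)^2$. Its projection to the forms therefore has measure zero. Choose the forms outside these finitely many null sets. Each form is used by two relays, so at most $2k$ relays vanish at any $x$.

An arrangement of $M$ hyperplanes in $\mathbb R^{k+1}$ has at most $(2M+1)^{k+1}$ faces. So the hyperplanes $\ell_{p,r}=\pm1$ give $k^{O(k)}$ faces. On each face the voter signs are fixed and every $\phi_{j,r,r'}$ is affine. The same bound then gives $k^{O(k)}$ relay sign vectors per face. ∎

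For a variable $v$ with nonzero sign at $x$, define its *margin*
$$m_v=\sigma_v\sum_{v'}\mu_{v'}c_{vv'}\sigma_{v'}\;-\sum_{v':\,\sigma_{v'}=0}\mu_{v'}a_{vv'}.$$

**Claim 5.4.** Every margin is at least $10$.

*Proof.* *Case 1, $v$ is a relay:* It contributes $t$ to its own margin. Unanimous groups contribute zero, and the other groups contribute at least $-2k/(tq)\ge-1$ in total. Only voters count in the last sum, which is at most $9k$. So $m_v\ge t-1-9k\ge10$.

*Case 2, $v=(p,r)$ is a voter:* By symmetry assume $\sigma_v=1$, so $y_{p,r}=1$. Let $n_+$ and $n_-$ count the positive and negative voters of $p$. The voters contribute $n_+-n_-$. The relays contribute $\frac1q\sum_{j\in p}Z_j$, where
$$Z_j=\sum_{r'\ne r}(\sigma_{j,r,r'}-\sigma_{j,r',r}).$$
For all but at most $2k$ points $j\in p$, every other group through $j$ is unanimous. For such a point, writing $g=g_{j,\{r,r'\}}(x)$,
$$\phi_{j,r,r'}=g+(1-y_{p,r'}),\qquad\phi_{j,r',r}=g-(1-y_{p,r'}).$$
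So every term of $Z_j$ is nonnegative, and the term equals $2$ when $\sigma_{p,r'}=-1$. Hence $Z_j\ge2n_-$. At the remaining points, $Z_j\ge-2R\ge2n_--4R$.

The relays thus contribute at least $2n_--8kR/q\ge2n_--1$. Since $n_++n_-\ge R-k$,
$$m_v\ge R-k-1-9(k+2kt)=40k^2-10k-1\ge10.\qquad∎$$

*Proof of Lemma 5.2.* Let $Q=10tqA$. The base graph has a class $(v,s)$ for each variable $v$ and $s\in\{-1,1\}$, consisting of $\mu_v$ copies of $\mathbb Z_Q$. Define the density between classes $(v,s)$ and $(v',s')$ to be
$$\pi=(a_{vv'}+ss'c_{vv'})/10.$$
This is a multiple of $1/Q$ in $[0,1]$, and it equals $1$ within a class. Join distinct vertices with labels $\alpha,\alpha'$ when $(\alpha+\alpha')\bmod Q<\pi Q$. The closed base neighborhood $B(z)$ of a vertex $z$ then contains exactly the corresponding fraction $\pi$ of each class.

Let $S_x$ be the union of the classes $(v,\sigma_v(x))$ over all $v$ with $\sigma_v(x)\ne0$. If $z\in S_x$ lies in a class of $v$, then summing over classes and using Claim 5.4 gives
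$$|B(z)\cap S_x|-|B(z)|/2=Qm_v/10\ge Q.\tag{2}$$
Add an outer vertex for each of the $A$ distinct sets $S_x$.

*Size and degrees.* The voters have total weight $q^3R$, and the relays have total weight at most $q^2R^2t\le q^3R/20$. So the base has $n_0\le2.1Qq^3R$ vertices, and the whole graph has $n=n_0+A\le1.01n_0$. Thus $n/Q=O(k^{11})$ and $n=k^{O(k)}$.

Each $B(z)$ contains nine tenths of the vertices in voter classes, so base degrees are at least $0.85n_0$. Also $0.4n_0\le Q(q^3R-k)\le|S_x|\le n_0/2$. So the minimum degree is at least $n/3$.

*Triangles.* A base edge lies in at least $0.7n_0\ge2n/3$ triangles. On an edge from an outer vertex to a base vertex $z$, the larger degree is $d_z\le|B(z)|+A$. By (2), this edge lies in at least
$$|B(z)|/2+Q-1\ge d_z/2+Q/2$$
triangles. The graph is therefore $(1/2+Q/(2n))$-clean.

*Hardness.* Suppose that subgraphs $H_1,\dots,H_k$ of diameter at most two cover the vertices. Let $O_i$ be the set of $x$ such that $S_x$ contains the full neighborhood of some outer vertex of $H_i$. These sets are open and cover $\mathbb S^k$.

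By the Borsuk–Ulam theorem [14, Theorem 2.1.1], in any cover of $\mathbb S^k$ by at most $k+1$ open sets, some set contains an antipodal pair. Say $x,-x\in O_i$. The sets $S_x$ and $S_{-x}$ are disjoint, so $H_i$ has two outer vertices with disjoint neighborhoods. This is a contradiction. ∎

*Proof of Theorem 2.4(2) and (3).* For part 2, apply Lemma 5.2 with $k=\Theta(\log\Delta/\log\log\Delta)$, chosen so that there are at most $\Delta$ vertices. For part 3, choose $k=\Theta(\beta^{-1/11})$ so that the graph is $(1/2+\beta)$-clean. Claim 5.1 gives both bounds. ∎

Sets in which every member has at least half of its neighbors inside are the $\tfrac12$-cohesive sets of Morris [15]. The construction shows that their disjointness graph can have arbitrarily large chromatic number, even when the minimum degree is $0.85$ times the number of vertices.

## A Appendix

### A.1 Proofs from §2.1

*Proof of Lemma 2.6.* All edges of $G_\varepsilon$ start *unclaimed*. Suppose there are a vertex $i$ and a nonempty set $K\subseteq N(i)$ such that every vertex of $K$ has at least $\varepsilon^2d_i/4$ unclaimed edges into $K$. Make $K$ a cell with $D_K=d_i$, and claim all edges inside $K$. Repeat for as long as possible. Each step claims an edge, and a suitable $K$ can be found by computing cores, so this takes polynomial time.

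Parts (a) and (b) follow from the construction and (1). Each cell containing $w$ claims at least $\varepsilon^3d_w/4$ new edges at $w$, which proves (c).

For (d), fix an edge $uv$ and let $T=N(u)\cap N(v)$. There are at least $\varepsilon^2d_u^2$ ordered pairs $(w,x)$ with $w\in T$ and $x\in N(u)\cap N(w)$. At termination, the unclaimed edges inside $N(u)$ have an empty $(\varepsilon^2d_u/4)$-core, so there are at most $\varepsilon^2d_u^2/4$ of them. Hence at least $\varepsilon^2d_u^2/2$ of the pairs are claimed edges. Together with (c), this gives
$$\sum_K|K\cap T|\,|K\cap N(u)|\ge\frac{\varepsilon^2d_u^2}{2},\qquad\sum_K|K\cap N(u)|\le\frac{4d_u}{\varepsilon^3}.$$
So some cell has $|K\cap T|\ge\varepsilon^5d_u/8$. Since $u$ has a neighbor in this cell, $d_u\ge\varepsilon^2D_K$. Assign $uv$ to it. ∎

### A.2 A polynomial loss is necessary

*Proof of Theorem 2.5.* Let $M=q^k$ with $k$ large. Take two copies $W,X$ of $\mathbb F_q^k$ and join them completely. Add the vertex set $Y=(\mathbb F_q^k\setminus\{0\})\times\mathbb F_q$, and join $(a,b)\in Y$ to $z\in W\cup X$ when $\langle a,z\rangle=b$. All degrees are at most $2M$, and every edge lies in at least $M/q-1$ triangles. So the graph is $\varepsilon$-clean once $M\ge3q$.

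Suppose that $H$ is a $\delta$-cohort with $\delta=18\varepsilon^2=2/q^2$. Every edge has an endpoint of degree at least $M$, so every edge of $H$ lies in at least $\delta M$ triangles of $H$. Every triangle meets all three parts. Hence $H$ has at least $\delta M$ vertices in each part, and each of them has at least $\delta M$ neighbors in $H$ in each other part.

Let $Y_H=Y\cap V(H)$, and let $f(w,x)$ count the common neighbors in $G$ of $w\in W$ and $x\in X$ that belong to $Y_H$. At least a $\delta^2$-fraction of the pairs $(w,x)$ are edges of $H$, and these satisfy $f(w,x)\ge\delta|V(H)|\ge2|Y_H|/q^2$.

For a uniform pair $(w,x)$, the count $f$ is a sum of $|Y_H|$ indicators, each of mean $q^{-2}$. Two indicators are independent unless their vectors $a$ are parallel. So each is correlated with fewer than $q^2$ indicators, including itself, and $\mathrm{Var}(f)\le|Y_H|$. Chebyshev's inequality gives
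$$\delta^2\le\frac{q^4}{|Y_H|}\le\frac{q^4}{\delta M},$$
which is false for large $k$. ∎
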